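\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Algorithm}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}

\title{A Short Finite-Sample Analysis of Model-free\\ Policy Gradient Methods for LQR with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient (PG) methods can learn a Linear Quadratic Regulator (LQR) from rollouts alone. Song and Iannelli proved finite-sample guarantees for the zeroth-order versions of these methods when the plant is driven by Gaussian noise. We give a short, self-contained proof of their estimation and convergence theorems. It uses an exact cost-difference identity, a three-line comparison of covariance matrices, and one application of Bernstein's inequality. It needs no Lipschitz estimates for the value matrix, the cost or the gradient, and no truncation of the data. The full step-size ranges are kept, and two misstated constants are corrected. The same argument lowers their bound on the number of rollouts for accuracy $\epsilon$ from $\tilde{\mathcal O}(\epsilon^{-8})$ to $\tilde{\mathcal O}(\epsilon^{-2})$.
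\end{abstract}

\section{Introduction}

Policy gradient (PG) methods improve a controller by descending an estimated gradient of its cost. The linear quadratic regulator (LQR) is the standard setting for explaining why they work \cite{Hu}. Its cost is non-convex, yet \cite{Fazel} showed that policy gradient descent (PGD) and natural policy gradient (NPG) converge globally, even when the gradient is estimated from noise-free rollouts by the one-point method of \cite{Flaxman}.

Later works sharpened and extended this result. In \cite{Malik}, the one-point method reaches accuracy $\epsilon$ with $\tilde{\mathcal O}(\epsilon^{-2})$ cost evaluations, for bounded noise and with constant probability. The work \cite{Mohammadi} shows in continuous time that an estimate need only be well correlated with the gradient, while \cite{Hambly} treats unbounded noise over a finite horizon. In \cite{Cassel}, the optimality gap is controlled by the square of the gradient error, and Gaussian noise is reduced to bounded noise. More recently, \cite{Li} obtained $\tilde{\mathcal O}(\epsilon^{-1})$ complexity with high probability for a two-point estimator, and \cite{SWSI} proved almost sure convergence, on an event of prescribed probability, for biased oracles.

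The result considered here is due to Song and Iannelli \cite{SI}. For the average-cost problem with Gaussian noise, they bound the error of the one-point gradient estimate and deduce that PGD with adaptive step sizes converges \cite[Theorems 3 and 6]{SI}. They also give the counterparts for NPG \cite[Theorems 4 and 7]{SI}. Their proof imports the perturbation theory of \cite{Fazel}, which passes from the inverse Lyapunov operator to the covariance, the value matrix, the cost and the gradient. It then adds a smoothed cost, the Hanson--Wright inequality, an event on which all rollouts are bounded, and two matrix Bernstein bounds. The shortest related argument known to us is that of \cite{Cassel}. It imports the same perturbation lemmas, together with mixing estimates, and also smooths the cost and truncates the noise. The analyses in \cite{Li,SWSI} take local smoothness from \cite{Fazel,Malik}.

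In this work, three observations replace that machinery.
\begin{itemize}
\item The current state covariance is a Lyapunov certificate for nearby gains. This gives stability and the only perturbation bound we need.
\item The exact cost-difference identity can be applied directly to the noisy step. Estimation error and covariance change then form a single relative error, and no comparison with an exact iterate is required.
\item The cost of a rollout is a nonnegative combination of squared Gaussians. Its mean therefore controls all its moments, whatever the rollout length, and nothing has to be truncated.
\end{itemize}
Besides textbook LQR and Lyapunov theory, the only result quoted is Bernstein's inequality for random vectors.

The contribution is this shorter route, and its ingredients have precedents. Lemmas~\ref{lem:diff} and~\ref{lem:bounds}, and their use for exact gradient steps, come from \cite{Fazel}. Reusing a Lyapunov matrix for a perturbed system is classical \cite{Patel}. Certifying a policy update with the value matrix goes back to \cite{Hewer}, and is done for NPG and other preconditioned steps in \cite{Bu,Bhole}. The tolerance of relative and $\mathcal O(\sqrt\epsilon)$ gradient errors appears in \cite{Mohammadi,Cassel}. Bounding zeroth-order bias by a Taylor remainder is standard \cite{Nesterov}, as is the moment bound for Gaussian quadratic forms. The finite-horizon estimate \eqref{eq:horizon} follows the argument of \cite[Lemma 3]{SI}. All of these steps are proved below.

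\subsection*{Notations}
The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\langle X,Y\rangle=\Tr(X^\top Y)$. For symmetric matrices, $\preceq$ is the semidefinite order and $\lambda_1$ the smallest eigenvalue. We set $1/0=\infty$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

\section{Preliminaries}

Consider the plant
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),\quad w_t\sim\mathcal N(0,\Sigma_w),
\end{equation}
where $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, and $x_0,w_0,w_1,\dots$ are independent. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$. We assume that $(A,B)$ is stabilizable and $Q,R,\Sigma_w\succ0$.

For the feedback $u_t=Kx_t$, write $A_K=A+BK$ and $Q_K=Q+K^\top RK$. Let $\mathcal S$ be the set of gains for which $A_K$ is Schur stable. For $K\in\mathcal S$, the equations
\[
\Sigma_K=\Sigma_w+A_K\Sigma_KA_K^\top,\qquad P_K=Q_K+A_K^\top P_KA_K
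\]
have unique solutions, both positive definite, and the long-run average cost is
\begin{equation}\label{eq:cost}
C(K)=\Tr(Q_K\Sigma_K)=\Tr(P_K\Sigma_w).
\end{equation}
Outside $\mathcal S$ we put $C=\infty$. The minimum $C^*$ is attained at a gain $K^*\in\mathcal S$ \cite{Lewis}. We will use Lyapunov's criterion: a matrix $M$ is Schur stable if $X-MXM^\top\succ0$ or $X-M^\top XM\succ0$ for some $X\succ0$.

\subsection{Properties of $C$}
Set $\mu=\lambda_1(\Sigma_w)$, $q=\lambda_1(Q)$, $\varrho=\lambda_1(R)$, $\beta=\|\Sigma_0\|/\mu$ and $d=n_xn_u$. For $K\in\mathcal S$ define
\begin{gather*}
G_K=R+B^\top P_KB,\qquad E_K=G_KK+B^\top P_KA,\\
c=C(K),\qquad \kappa=\frac{c}{\mu q},\qquad H=\|R\|+\frac{\|B\|^2c}{\mu},\qquad \alpha=\sqrt{\frac{H(c-C^*)}{\mu}}.
\end{gather*}
It is immediate from the definitions and \eqref{eq:cost} that
\begin{equation}\label{eq:basic}
\Sigma_K\succeq\mu I,\qquad \Tr\Sigma_K\le\kappa\mu,\qquad \kappa\ge1,\qquad \|P_K\|\le c/\mu,\qquad \varrho I\preceq G_K\preceq HI .
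\end{equation}
In the next three lemmas, $K\in\mathcal S$ and $K'=K+\Delta$ is an arbitrary gain.

\begin{Lemma}[Cost Difference]\label{lem:diff}
Let $\Phi=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top G_K\Delta$. Then
\begin{equation}\label{eq:bellman}
P_K-A_{K'}^\top P_KA_{K'}=Q_{K'}-\Phi .
\end{equation}
If $K'\in\mathcal S$, then
\begin{equation}\label{eq:diff}
C(K')-c=\Tr(\Phi\Sigma_{K'})=\langle\Delta,2E_K\Sigma_{K'}\rangle+\Tr(\Delta^\top G_K\Delta\Sigma_{K'}).
\end{equation}
\end{Lemma}

\begin{Lemma}[Covariance Comparison]\label{lem:cov}
If $\theta:=\kappa\|B\|\|\Delta\|(\|A_K\|+\|A_{K'}\|)<1$, then $K'\in\mathcal S$ and
\[
(1-\theta)\Sigma_{K'}\preceq\Sigma_K\preceq(1+\theta)\Sigma_{K'} .
\]
\end{Lemma}

Letting $\Delta\to0$ in these two lemmas gives $\nabla C(K)=2E_K\Sigma_K$.

\begin{Lemma}[Gradient Domination and Boundedness]\label{lem:bounds}
We have
\begin{equation}\label{eq:PL}
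\frac{\varrho\,(c-C^*)}{\|\Sigma_{K^*}\|}\le\|E_K\|_F^2\le\alpha^2 .
\end{equation}
Moreover, $\|\nabla C(K)\|_F\le b_\nabla:=2\kappa\mu\alpha$ and $\|K\|\le b_K:=(\alpha+\|A\|\|B\|c/\mu)/\varrho$. In particular, $\|A_K\|\le a:=\|A\|+\|B\|b_K$.
\end{Lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Convergence of Model-free Policy Gradient}

We first bound the estimation errors, then follow them through PGD and NPG, and finally compare the outcome with \cite{SI}.

\subsection{Finite Sample Gradient and Covariance Estimation}
The estimator is the one analyzed in \cite{SI}.

\begin{Algorithm}[Gradient and covariance estimation]\label{alg}
Given $K\in\mathcal S$, a radius $r>0$, and positive integers $l,n$, do the following independently for $k=1,\dots,n$.
\begin{enumerate}
\item Draw $U_k$ uniformly from the sphere $\{U\in\mathbb R^{n_u\times n_x}:\|U\|_F=r\}$.
\item Run \eqref{eq:plant} with gain $K+U_k$ and record $x_0,\dots,x_{l-1}$.
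\item Form $\hat\Sigma_k=\frac1l\sum_{t<l}x_tx_t^\top$ and $\hat C_k=\Tr(Q_{K+U_k}\hat\Sigma_k)$.
\end{enumerate}
Return $\hat g=\frac1n\sum_k\frac d{r^2}\hat C_kU_k$ and $\hat\Sigma=\frac1n\sum_k\hat\Sigma_k$.
\end{Algorithm}

The guarantee involves the quantities
\begin{gather*}
h=\frac1{4\kappa\|B\|(\|A_K\|+1)},\qquad r_0=\min\Big\{h,\sqrt{\tfrac{q}{2\|R\|}}\Big\},\qquad L=2\kappa\mu\Big(\frac\alpha h+H\Big),\\
\Psi(z,\delta)=(32z^2+8z)\log\frac2\delta .
\end{gather*}
The tolerances $\epsilon_r,\epsilon_l,\epsilon_d$ below correspond to the radius, the rollout length and the randomness of the data.

\begin{Theorem}[Error Bounds of $\hat g$ and $\hat\Sigma$]\label{thm:est}
Let $K\in\mathcal S$, $0<r\le r_0$, $\delta\in(0,1)$ and $\epsilon_r,\epsilon_l,\epsilon_d>0$.
\begin{enumerate}
\item[(i)] We have $\|\hat g-\nabla C(K)\|_F\le\epsilon_r+\epsilon_l+\epsilon_d$ with probability at least $1-\delta$ if
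\[
r\le\frac{\epsilon_r}{\sqrt d\,L},\qquad l\ge\frac{4\sqrt d\,c(\beta+2\kappa)}{r\epsilon_l},\qquad n\ge\Psi\Big(\frac{4d(1+\beta)c}{r\epsilon_d},\delta\Big).
\]
\item[(ii)] We have $\|\hat\Sigma-\Sigma_K\|\le\epsilon_r+\epsilon_l+\epsilon_d$ with probability at least $1-\delta$ if
\[
r\le\frac{h\epsilon_r}{\kappa\mu},\qquad l\ge\frac{2\kappa\mu(\beta+2\kappa)}{\epsilon_l},\qquad n\ge\Psi\Big(\frac{2(1+\beta)\kappa\mu}{\epsilon_d},\delta\Big).
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:est}. Unlike in \cite{SI}, the required $n$ does not grow with $l$.

\subsection{Model-free Policy Gradient Descent}
Fix an initial gain $K_0\in\mathcal S$ and a target accuracy $\epsilon>0$, and put
\[
s=\sqrt{\varrho\epsilon/\|\Sigma_{K^*}\|},\qquad \mathcal K_\epsilon=\{K: C^*+\epsilon\le C(K)\le C(K_0)\}.
\]
We use exactly the step-size bound of \cite{SI}, which in our notation reads
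\begin{equation}\label{eq:step}
h_{\rm PGD}(c)=\frac1{32}\min\Big\{\frac1{\kappa^2\|B\|\,b_\nabla\,a},\ \frac1{2\kappa\mu H}\Big\}.
\end{equation}

\begin{Theorem}[Model-free PGD]\label{thm:pgd}
\leavevmode
\begin{enumerate}
\item[(i)] Let $K\in\mathcal S$ with $c\ge C^*+\epsilon$, and let $0<\eta\le h_{\rm PGD}(c)$. For any matrix $\hat g$ with
\begin{equation}\label{eq:tolP}
\|\hat g-\nabla C(K)\|_F\le\mu s/2,
\end{equation}
the gain $K'=K-\eta\hat g$ is stabilizing and
\begin{equation}\label{eq:contract}
C(K')-C^*\le(1-\chi\eta)(c-C^*),
\end{equation}
where $\chi=2\varrho\mu^2/\|\Sigma_{K^*}\|$.
\item[(ii)] Let $K_{i+1}=K_i-\eta_i\hat g_i$, with $0<\underline\eta\le\eta_i\le h_{\rm PGD}(C(K_i))$ whenever $K_i\in\mathcal K_\epsilon$. Say that iteration $i$ \emph{fails} if $K_i\in\mathcal K_\epsilon$ and its estimate violates \eqref{eq:tolP}. Let $N\ge0$ be an integer with
\[
N\ge\frac1{\chi\underline\eta}\log\frac{C(K_0)-C^*}{\epsilon}.
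\]
If each iteration $i<N$ fails with probability at most $\delta$, then
\[
\mathbb P\Big\{\min_{0\le i\le N}C(K_i)-C^*\le\epsilon\Big\}\ge1-N\delta .
\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:pgd}. The theorem applies to any estimator, including the variance-reduced one of \cite{SI}. Its contraction factor is the one that \cite[Theorem 1]{SI} gives for exact gradients.

\subsection{Model-free Natural Policy Gradient}

\begin{Theorem}[Model-free NPG]\label{thm:npg}
Let $\sigma\in(0,1)$ and $K\in\mathcal S$ with $c\ge C^*+\epsilon$. Let $0<\eta\le1/(2H)$ and $\nu=\sqrt{\sigma/\kappa}$. If
\begin{equation}\label{eq:tolN}
\|\hat g-\nabla C(K)\|\le\nu\mu s/2,\qquad \|\hat\Sigma-\Sigma_K\|\le\nu\mu/4,
\end{equation}
then $K'=K-\eta\hat g\hat\Sigma^{-1}$ is well defined and stabilizing, and \eqref{eq:contract} holds with $\chi=2(1-\sigma)\varrho\mu/\|\Sigma_{K^*}\|$. Theorem~\ref{thm:pgd}(ii) holds for this update and this $\chi$, with $1/(2H)$ in place of $h_{\rm PGD}$ and \eqref{eq:tolN} in place of \eqref{eq:tolP}.
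\end{Theorem}

The proof is in Appendix~\ref{app:npg}. Combining the theorems gives the total cost of learning.

\begin{Corollary}[Total Sample Complexity]
Fix the system, $K_0$ and $\sigma$, and let $p\in(0,1)$. Run PGD or NPG with the largest admissible step sizes and a fresh call to Algorithm~\ref{alg} at each iteration. For small $\epsilon$, an $\epsilon$-optimal gain is reached with probability at least $1-p$ using
\[
N=\mathcal O(\log\epsilon^{-1}),\qquad r=\Theta(\sqrt\epsilon),\qquad l=\mathcal O(\epsilon^{-1}),\qquad n=\mathcal O\big(\epsilon^{-2}\log(2N/p)\big).
\]
\end{Corollary}
\begin{proof}
By Lemma~\ref{lem:bounds}, the quantities $\kappa,H,L,1/r_0$ and $1/h_{\rm PGD}$ are bounded on $\{K:C(K)\le C(K_0)\}$. Apply Theorem~\ref{thm:est} conditionally on $K_i\in\mathcal K_\epsilon$, with $\delta=p/N$ and each tolerance a small fixed multiple of $\sqrt\epsilon$. Then apply Theorem~\ref{thm:pgd} or~\ref{thm:npg}.
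\end{proof}

\subsection{Comparison with the Guarantees of Song and Iannelli}
Appendix~\ref{app:compare} checks our hypotheses against the explicit constants of \cite{SI}. That check is not needed for the proofs above. Its outcome is as follows.
\begin{itemize}
\item \textbf{Policy gradient descent:} Theorem~\ref{thm:pgd} implies \cite[Theorem 6]{SI} as printed. It allows gradient errors of order $\sqrt\epsilon$ rather than $\epsilon$, and removes the factor $1-\sigma$ from the rate.
\item \textbf{Estimation:} Theorem~\ref{thm:est}(ii) implies \cite[Theorem 4]{SI} as printed. Theorem~\ref{thm:est}(i) implies \cite[Theorem 3]{SI} with the printed thresholds for $l$ and $n$, and with $\sqrt d\,L$ in place of the Lipschitz constant $h_\nabla$ in the radius. Any correct value of $h_\nabla$ may be used instead. The printed value is not correct (Remark~\ref{rem:wrong}).
\item \textbf{Natural policy gradient:} Theorem~\ref{thm:npg} implies \cite[Theorem 7]{SI} once a missing factor $\mu^2$ is restored in its covariance tolerance. The inverse perturbation bound invoked in \cite{SI} produces this factor. Without it, the tolerance admits a singular $\hat\Sigma$ when the noise is small.
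\end{itemize}
We do not revisit the separate results of \cite{SI} that compare sample bounds with and without a baseline.

\begin{Remark}[The printed radius must be changed]\label{rem:wrong}
Take $A=B=Q=R=1$, $\Sigma_0=\Sigma_w=v$ and $K=K^*$. The radius $r=r_{\max}$ of \cite[Theorem 3]{SI} then does not depend on $v$. As $n\to\infty$ and then $l\to\infty$, the estimate $\hat g$ tends to
\[
\frac{C(K^*+r)-C(K^*-r)}{2r}=\frac{v\,r\,G_{K^*}}2\Big(\frac1{1-(A_{K^*}+r)^2}-\frac1{1-(A_{K^*}-r)^2}\Big),
\]
where we used \eqref{eq:diff}. Since $A_{K^*}=1/(1+P_{K^*})\ne0$, this is a nonzero multiple of $v$. But $\nabla C(K^*)=0$, so the error exceeds any fixed tolerance for large $v$.
\end{Remark}

\section{Conclusions}
The finite-sample guarantees for zeroth-order PGD and NPG under Gaussian noise follow from one cost identity, one covariance comparison and one concentration bound. Applying the identity to the step actually taken, and leaving the data untruncated, shortens the proof and improves the bounds of \cite{SI}. Gaussianity enters only through the moment estimate in Lemma~\ref{lem:conc}.

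\appendix
\section{Proofs}
Throughout, $K\in\mathcal S$ is fixed and $K'=K+\Delta$. We write $P,\Sigma,E,G$ for $P_K,\Sigma_K,E_K,G_K$, and set $g=\nabla C(K)$, $A'=A_{K'}$, $\Sigma'=\Sigma_{K'}$ and $c'=C(K')$. The bounds \eqref{eq:basic} are used without further mention.

\subsection{Proof of Lemmas \ref{lem:diff}--\ref{lem:bounds}}\label{app:lemmas}

\textbf{Lemma~\ref{lem:diff}.} Since $E=RK+B^\top PA_K$, expanding in $\Delta$ gives $Q_{K'}+A'^\top PA'=P+\Phi$, which is \eqref{eq:bellman}. Multiply \eqref{eq:bellman} by $\Sigma'$ and take traces. The left side becomes $\Tr(P\Sigma_w)=c$, and the right side becomes $c'-\Tr(\Phi\Sigma')$. \qed

\medskip\noindent
\textbf{Lemma~\ref{lem:cov}.} We have $\Sigma-A'\Sigma A'^\top=\Sigma_w-F$, where $F=B\Delta\Sigma A'^\top+A_K\Sigma\Delta^\top B^\top$ is symmetric and $\|F\|\le\theta\mu$. Hence
\[
(1-\theta)\Sigma_w\preceq\Sigma-A'\Sigma A'^\top\preceq(1+\theta)\Sigma_w .
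\]
Lyapunov's criterion gives $K'\in\mathcal S$. Now apply $X\mapsto A'^tX(A'^t)^\top$ and sum over $t\ge0$. \qed

\medskip\noindent
\textbf{Lemma~\ref{lem:bounds}.} For any $\tau>0$, completing the square gives
\begin{equation}\label{eq:square}
\Phi=\tau^{-1}\big[(E+\tau\Delta)^\top(E+\tau\Delta)-E^\top E\big]+\Delta^\top(G-\tau I)\Delta .
\end{equation}
With $\tau=\varrho$ we get $\Phi\succeq-E^\top E/\varrho$. Then \eqref{eq:diff} with $K'=K^*$ gives the left inequality in \eqref{eq:PL}.

With $\tau=H$ and $\Delta=-E/H$ we get $\Phi\preceq-E^\top E/H$. Then $K'\in\mathcal S$ by \eqref{eq:bellman}, and \eqref{eq:diff} gives $C^*\le c'\le c-\mu\|E\|_F^2/H$. This is the right inequality.

The remaining bounds follow from $g=2E\Sigma$ and $K=G^{-1}(E-B^\top PA)$. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}
We use Bernstein's inequality for vectors (\cite{PS}; see also \cite[Theorem 3.3]{Pinelis}). Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a Euclidean space with norm $|\cdot|$. If $\E|\xi_k|^m\le m!\,b^m/2$ for all integers $m\ge2$, then for all $t>0$,
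\begin{equation}\label{eq:bern}
\mathbb P\Big\{\Big|\frac1n\sum_k\xi_k\Big|>t\Big\}\le2\exp\Big(-\frac{nt^2}{2b(b+t)}\Big).
\end{equation}

\begin{Lemma}[Concentration]\label{lem:conc}
Let $(U_k,Y_k,Z_k)$ be i.i.d., where $Z_k$ is a random matrix with $\|Z_k\|_F\le Y_k$. Suppose that, given $U_k$, the variable $Y_k$ is a positive semidefinite quadratic form in a centered Gaussian vector and has mean at most $M$. If $n\ge\Psi(M/t,\delta)$, then $\|\frac1n\sum_kZ_k-\E Z_1\|_F\le t$ with probability at least $1-\delta$.
\end{Lemma}
\begin{proof}
Given $U_k$, diagonalization shows that $Y_k$ has the law of $\sum_j\omega_jz_j^2$, with $z_j$ standard normal, $\omega_j\ge0$ and $\sum_j\omega_j\le M$. The triangle inequality in $L^m$ gives
\[
\E Y_k^m\le M^m\,\E z_1^{2m}=(2m-1)!!\,M^m\le m!\,(2M)^m/2 .
\]
Since $\E\|Z_k-\E Z_k\|_F^m\le2^m\E Y_k^m$, inequality \eqref{eq:bern} applies with $b=4M$.
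\end{proof}

\noindent\textbf{One rollout.} Condition on $U_k=U$ and take $\Delta=U$. Since $r\le h$, we have $\|B\|r\le1$, so Lemma~\ref{lem:cov} applies with $\theta\le r/(2h)\le1/2$. Since $2\|R\|r^2\le q$, we also have $Q_{K'}\preceq Q+2K^\top RK+2U^\top RU\preceq2Q_K$. Therefore $K'\in\mathcal S$ and
\begin{equation}\label{eq:local}
\Sigma'\preceq2\Sigma,\qquad \|\Sigma'-\Sigma\|\le\kappa\mu r/h,\qquad c'\le4c .
\end{equation}
Inserting the first two bounds in \eqref{eq:diff}, and using $\|E\|_F\le\alpha$, gives
\begin{equation}\label{eq:taylor}
|c'-c-\langle g,U\rangle|=\big|\langle U,2E(\Sigma'-\Sigma)\rangle+\Tr(U^\top GU\Sigma')\big|\le Lr^2 .
\end{equation}

Given $U$, the covariance of $x_t$ is $\Sigma'+A'^t(\Sigma_0-\Sigma')(A'^t)^\top$, and $-2\kappa\Sigma_w\preceq\Sigma_0-\Sigma'\preceq\beta\Sigma_w$. Average over $t<l$ and use $\sum_{t<l}A'^t\Sigma_w(A'^t)^\top\preceq\Sigma'$. For $\bar\Sigma:=\E[\hat\Sigma_k\mid U]$ this yields
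\begin{equation}\label{eq:horizon}
-\frac{2\kappa}l\,\Sigma'\preceq\bar\Sigma-\Sigma'\preceq\frac\beta l\,\Sigma' .
\end{equation}

\noindent\textbf{Bias.} By \eqref{eq:local} and \eqref{eq:horizon},
\[
\|\E\hat\Sigma-\Sigma\|\le\kappa\mu r/h+2\kappa\mu(\beta+2\kappa)/l,
\]
which is at most $\epsilon_r+\epsilon_l$ in case (ii). By \eqref{eq:local}--\eqref{eq:horizon},
\[
\E[\hat C_k\mid U]=\Tr(Q_{K'}\bar\Sigma)=c+\langle g,U\rangle+e(U),\qquad |e(U)|\le\bar e:=Lr^2+\frac{4c(\beta+2\kappa)}l .
\]
By symmetry of the sphere, $\E U=0$ and $\E[\langle V,U\rangle U]=(r^2/d)V$ for every $V$. Hence $\E\hat g-g=(d/r^2)\E[e(U)U]$. For $\|V\|_F=1$, the Cauchy--Schwarz inequality gives
\[
\langle\E\hat g-g,V\rangle\le\frac d{r^2}\,\bar e\,\big(\E\langle V,U\rangle^2\big)^{1/2}=\frac{\sqrt d\,\bar e}r .
\]
Thus $\|\E\hat g-g\|_F\le\epsilon_r+\epsilon_l$ in case (i).

\medskip\noindent\textbf{Fluctuation.} Given $U_k$, the trajectory is a centered Gaussian vector, and $\bar\Sigma\preceq(1+\beta)\Sigma'$ by \eqref{eq:horizon}. Apply Lemma~\ref{lem:conc} with $t=\epsilon_d$ and
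\begin{align*}
Z_k&=(d/r^2)\hat C_kU_k,& Y_k&=(d/r)\hat C_k,& M&=4d(1+\beta)c/r &&\text{in case (i)},\\
Z_k&=\hat\Sigma_k,& Y_k&=\Tr\hat\Sigma_k,& M&=2(1+\beta)\kappa\mu &&\text{in case (ii)}.
\end{align*}
Adding the bias proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:pgd}}\label{app:pgd}
\textbf{Stability.} By \eqref{eq:PL}, $s\le\|E\|_F$. Hence $\|\hat g-g\|_F\le\mu\|E\|_F/2\le\|g\|_F/4$, and $\Delta=-\eta\hat g$ satisfies $\|\Delta\|\le\frac54\eta b_\nabla$. The second entry of \eqref{eq:step} gives $\|\Delta\|\le\alpha/H\le b_K$, so $\|A_K\|+\|A'\|\le3a$. The first entry then gives
\[
\theta\le\kappa\|B\|\cdot\tfrac54\eta b_\nabla\cdot3a\le\frac1{8\kappa}.
\]
By Lemma~\ref{lem:cov}, $K'\in\mathcal S$, $\|\Sigma'\|\le\frac87\kappa\mu$ and $\|\Sigma'-\Sigma\|\le\mu/7$. In particular, $\eta H\|\Sigma'\|\le1/56$.

\medskip\noindent\textbf{Descent.} Let $\tilde g=2E\Sigma'$ be the matrix appearing in \eqref{eq:diff}. Then $\|\tilde g\|_F\ge2\mu\|E\|_F$, and
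\[
\|\hat g-\tilde g\|_F\le\big(\tfrac12+\tfrac27\big)\mu\|E\|_F\le\tfrac25\|\tilde g\|_F .
\]
So \eqref{eq:diff} gives
\begin{align*}
c'-c&\le-\eta\langle\hat g,\tilde g\rangle+\frac\eta{56}\|\hat g\|_F^2
\le-\eta\Big(\frac35-\frac1{56}\cdot\frac{49}{25}\Big)\|\tilde g\|_F^2\\
&\le-\frac\eta2\|\tilde g\|_F^2\le-2\eta\mu^2\|E\|_F^2 .
\end{align*}
Together with \eqref{eq:PL}, this proves (i).

\medskip\noindent\textbf{Iteration.} With probability at least $1-N\delta$, no iteration $i<N$ fails. On that event, suppose that $C(K_i)-C^*>\epsilon$ for all $i\le N$. By (i) and induction, all these iterates lie in $\mathcal K_\epsilon$, and
\[
C(K_N)-C^*\le e^{-\chi\underline\eta N}(C(K_0)-C^*)\le\epsilon .
\]
This contradiction proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:npg}}\label{app:npg}
By \eqref{eq:tolN}, $\hat\Sigma$ is invertible and $\|\hat\Sigma^{-1}\|\le2/\mu$. Since $s\le\|E\|_F$, the matrix
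\[
\Xi:=\tfrac12\hat g\hat\Sigma^{-1}-E=\tfrac12\big(\hat g-g+2E(\Sigma-\hat\Sigma)\big)\hat\Sigma^{-1}
\]
satisfies $\|\Xi\|\le\nu\|E\|_F$. Put $y=2\eta\mu\|E\|_F^2$. Then $2\eta\|\Xi\|^2\le\sigma yq/c$, and $y\le c-C^*<c$ by \eqref{eq:PL}.

The step is $\Delta=-2\eta(E+\Xi)$, so \eqref{eq:square} with $\tau=1/(2\eta)\ge H$ gives
\[
\Phi\preceq2\eta(\Xi^\top\Xi-E^\top E)\preceq\frac{\sigma y}c\,Q_{K'}-2\eta E^\top E .
\]
The right side of \eqref{eq:bellman} is therefore positive definite, so $K'\in\mathcal S$. Now \eqref{eq:diff} gives $c'-c\le\sigma yc'/c-y$, that is,
\[
(1-\sigma y/c)(c'-c)\le-(1-\sigma)y .
\]
The first factor lies in $(0,1]$, so $c'-c\le-(1-\sigma)y$. With \eqref{eq:PL} this is \eqref{eq:contract}. The iteration argument of Appendix~\ref{app:pgd} is unchanged. \qed

\section{Comparison with the full expressions in \cite{SI}}\label{app:compare}
Our $\alpha,b_\nabla,b_K,h,h_{\rm PGD}$ equal the quantities $\alpha_1,b_\nabla,b_K,h,h_{\rm PGD}$ of \cite{SI}, and their $h_\Sigma$ equals $\kappa\mu/h$. Their constant $h_C$ is
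\[
h_C=2\kappa^2\|R\|\big(b_K^2\|B\|(a+1)+2b_K+\|K^*\|\big)\Tr\Sigma_w .
\]
We use it only as a number. Since $\|R\|b_K\ge\alpha$ and $\Tr\Sigma_w\ge n_x\mu$,
\begin{equation}\label{eq:hC}
h_C\ge4\kappa^2n_x\mu\alpha,\qquad h_C\ge2\kappa\mu\|R\|\|K^*\| .
\end{equation}

\noindent\textbf{Theorem 6 of \cite{SI}.} Its accuracy requirement is $\|\hat g-g\|\le2\sigma s^2\mu^2/h_C$ with $\sigma\in(0,1)$. When $c\ge C^*+\epsilon$ we have $s\le\alpha$ by \eqref{eq:PL}. So \eqref{eq:hC} gives $\|\hat g-g\|_F\le\sqrt{n_x}\|\hat g-g\|\le\mu s/2$, which is \eqref{eq:tolP}. Its contraction factor and iteration count are ours with $(1-\sigma)\chi$ in place of $\chi$.

\medskip\noindent\textbf{Theorem 7 of \cite{SI}.} Its step size, contraction factor and iteration count are ours. With the factor $\mu^2$ restored, and again using $s\le\alpha$, its two tolerances satisfy
\[
\frac{\sigma s^2\mu^2}{2h_C}\le\frac{\sigma\mu s}{8\kappa^2}\le\frac{\nu\mu s}2,\qquad
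\mu^2\cdot\frac{\sigma s^2\mu}{4h_Cb_\nabla}\le\frac{\sigma\mu}{32\kappa^3}\le\frac{\nu\mu}4 .
\]

\noindent\textbf{Theorems 3 and 4 of \cite{SI}.} Both require $r\le\min\{h,\|K^*\|,c/h_C\}$, where we read the denominator printed as $h_CC(K)$ as $h_C(C(K))$. By \eqref{eq:hC}, $r^2\le c\|K^*\|/h_C\le q/(2\|R\|)$, so $r\le r_0$.

For the covariance, the remaining conditions on $r$ and $l$ coincide with ours. For the gradient, their threshold for $l$ is $\kappa\sqrt d$ times ours.

Their thresholds for $n$ are at least $16D_1(D+\ln16D_1)^2$, for constants $D\ge1$ and $D_1$ (primed for the covariance). A positive integer above such a threshold is at least $16D_1$. Dropping nonnegative terms from their formula for $D_1$ gives
\[
16D_1\ge\frac{32}{t^2}\Big(512\zeta^2+\frac{16}3\zeta t\Big)\log\frac2{\delta_0}\ge\Psi(\zeta/t,\delta_0).
\]
Here $(\zeta,t,\delta_0)$ stands for their $(\zeta_r,\epsilon_d,\delta_d)$ or $(\zeta_L,\epsilon_n',\delta_n')$, with
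\[
\zeta_r=\kappa ln_x\cdot4d(1+\beta)c/r,\qquad \zeta_L=ln_x\cdot2(1+\beta)\kappa\mu .
\]
These are at least our two values of $M$, and $\delta_0$ is at most their total failure probability. So our conditions on $n$ hold.

Finally, let $h_\nabla$ be any constant with $\|\nabla C(K+V)-g\|\le h_\nabla\|V\|$ for $\|V\|_F\le r$. Then their condition $r\le\epsilon_r/h_\nabla$ may replace $r\le\epsilon_r/(\sqrt d\,L)$, with the error measured in the spectral norm as in \cite{SI}. Indeed, the term $Lr^2$ in Appendix~\ref{app:est} serves only to bound $(d/r^2)\E[C(K+U)U]-g$. The ball $\|V\|_F\le r$ around $K$ lies in $\mathcal S$, where $C$ is smooth. By the divergence theorem, as in \cite{Flaxman}, this matrix is the mean of $\nabla C(K+V)-g$ over the ball, so its norm is at most $h_\nabla r$.

\end{document}
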